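\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mF}{\mathbf{\Phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gP}{\boldsymbol{\psi}}
\newcommand{\gL}{\boldsymbol{\lambda}}
\newcommand{\va}{\boldsymbol{a}}
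\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\opS}{\mathsf{S}}
\newcommand{\opP}{\mathsf{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Distributed Quasi-Fej\'er Algorithms over Noisy and Unbalanced Networks: A Short Convergence Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of agents that alternate a local quasi-Fej\'er step with noisy averaging over time-varying, strongly connected directed graphs, using polynomially decaying step sizes.
A theorem of Agrawal, Cavalcante, and Sta\'nczak asserts that, almost surely, (i) the distances to each point of a common target set converge, (ii) the agents reach consensus, and (iii) their estimates converge to one point if the target set has an interior point.
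We give a short, self-contained proof of (i) and (iii) from a single averaging inequality, with no weighted Lyapunov function and no martingale convergence theorem.
The hypotheses are read as the original proof uses them: the quasi-Fej\'er inequality holds along the actual iterates, and the noise is centered with bounded variance given the past.
Examples show that these readings cannot be dropped.
Assertion (ii) is false as stated, even without noise.
We prove that consensus holds in a time-averaged sense, and that, for two or more agents, it is guaranteed in the limit exactly when points of the constraint set are determined by their distances to the points of the target set.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study multiagent systems in which each agent improves its own estimate with a local operator and then mixes it with noisy information received from its neighbors.
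The network is directed and changes over time, and its expected weights are only row-stochastic.
Agrawal, Cavalcante, and Sta\'nczak \cite{ACS} proposed this framework to cover superiorization and over-the-air computation, extending the undirected setting of \cite{ACYS}.
Their main result, \cite[Theorem~1]{ACS}, has three parts: convergence of the distances to points of a common target set, consensus, and convergence of the estimates when that set has an interior point.

The proof in \cite{ACS}, which is the only one known to us, compensates for the imbalance of the network with a time-varying quadratic Lyapunov function.
Its weights form an absolute probability sequence, whose uniform positivity comes from the theory of cut-balanced chains \cite{TN}.
The function is expanded coordinate by coordinate following \cite{NL}, the Robbins--Siegmund theorem \cite{RS} is applied, and consensus is then invoked to pass from the weighted sum to the individual agents.
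Consensus itself is deduced from \cite[Lemma~2]{ACS}, which says that $\sum_i (i+1)^{-\alpha}b_i<\infty$, with $b_i\ge0$ and $1/2<\alpha\le1$, forces $b_i\to0$.
The indicator sequence of the powers of two contradicts this lemma, so all three parts need a new argument.

This paper makes two contributions.
First, in Theorem~\ref{thm:main}, we prove the first and third parts by an elementary argument, with the hypotheses read as they are used in \cite{ACS} (see Remark~\ref{rem:reading}).
The vector of the agents' squared distances to a target point satisfies an averaging inequality with a small remainder, and comparing its largest and smallest entries shows that all entries have the same limit.
Second, we show in Proposition~\ref{prop:sharp} that the second part is false, so \cite[Theorem~1]{ACS} cannot be proved in full as printed.
In its place we prove time-averaged consensus, and we find the exact condition on the target set under which consensus in the limit is guaranteed.

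The closest earlier work is that of Proskurnikov and Cao \cite{PC} and Proskurnikov, Calafiore, and Cao \cite{PCC}.
They analyze noiseless fixed-point algorithms, such as that of \cite{FM}, through averaging inequalities for the distances to a common fixed point, and we take this viewpoint from them.
Huang \cite{Huang} replaced quadratic Lyapunov functions by backward matrix products for linear consensus with noise.
The step added here is to recognize that the averaging inequality survives a remainder that need not be absolutely summable, and to bound this remainder by the dyadic decomposition of Rademacher and Menshov \cite[Ch.~IV]{Doob}.
We also use two standard arguments: a lower bound for products of stochastic matrices (cf.~\cite{NO}), and the identification of accumulation points by their distances (cf.~\cite{Combettes}).
Everything needed from these works is proved below.

\emph{Notation}:
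The set $\N$ includes zero, and $\ell_1^+$ is the set of nonnegative summable sequences.
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_\infty$ for the maximum norm, $\one$ for the vector of $N$ ones, and $\otimes$ for the Kronecker product.
Inequalities between vectors are entrywise, and $\max\vu$ and $\min\vu$ are the extreme entries of $\vu$.
A matrix is \emph{stochastic} if it is nonnegative with unit row sums.
The probability space carries a filtration $(\sF_i)_{i\in\N}$, and $\E_i:=\E[\,\cdot\mid\sF_i]$.
For random sequences, $X_i=O(Y_i)$ means that $|X_i|\le KY_i$ for all $i$, where $K$ may be random and is finite almost surely (a.s.).

\section{The class of distributed algorithms}\label{sec:general}
In this section we recall the model of \cite{ACS}, state the convergence theorem, and show that its condition for consensus is exact.

\subsection{System model and agent dynamics}
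Let $\sX\subset\R^M$ be nonempty, closed, and convex, with projection $\opP_\sX$.
Fix $1/2<\alpha\le1$ and put $\beta_i:=(i+1)^{-\alpha}$.
From an arbitrary $\gP_{k,0}\in\R^M$, each agent $k\in\sA:=\{1,\dots,N\}$ iterates
\begin{subequations}\label{eq:scheme}
\begin{align}
\gL_{k,i}&=\opP_\sX(\opT_{k,i}(\gP_{k,i})),\\
\gP_{k,i+1}&=(1-\beta_i)\gL_{k,i}+\beta_i(\mP_{k,i}\gL_i+\vn_{k,i}).\label{eq:mix}
\end{align}
\end{subequations}
Here $\opT_{k,i}:\R^M\to\R^M$ is the local operator, $\mP_{k,i}\in\R^{M\times MN}$ is a random matrix of channel weights, and $\vn_{k,i}\in\R^M$ is noise.
Omitting the index $k$ means stacking over all agents.
The vectors $\gP_i$ and $\gL_i$ are $\sF_i$-measurable.

\begin{assumption}[Network assumptions]\label{as:net}
There are deterministic stochastic matrices $\mA_i\in\R^{N\times N}$ and a number $\epsilon>0$ with the following properties for all $i\in\N$.

(i) Every diagonal entry and every nonzero entry of $\mA_i$ is at least $\epsilon$.

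(ii) The graph on $\sA$ with an edge from $l$ to $k$ whenever $[\mA_i]_{kl}>0$ is strongly connected.

(iii) $\E_i\mP_i=\mA_i\otimes\mI_M$ and $\E_i\vn_i=0$.

(iv) $\E_i[\norm{\mP_i}^2+\norm{\vn_i}^2]=O(1)$.
\end{assumption}

\subsection{Quasi-Fej\'er operators and convergence analysis}
We need one property of the local operators and one geometric notion.

\begin{definition}[Quasi-Fej\'er along the iterates]\label{def:QF}
The sequence $(\opT_{k,i})_{i\in\N}$ is \emph{quasi-Fej\'er along the iterates} w.r.t.\ $\sQ_k\subset\R^M$ if, for each $\vy\in\sQ_k$, there is a.s.\ a sequence $(\varepsilon_{k,i})_{i\in\N}\in\ell_1^+$ such that
\begin{equation}\label{eq:QF}
(\forall i\in\N)\quad\norm{\opT_{k,i}(\gP_{k,i})-\vy}^2\le\norm{\gP_{k,i}-\vy}^2+\varepsilon_{k,i}.
\end{equation}
\end{definition}

\begin{definition}[Resolving set]\label{def:res}
A set $\sQ\subset\sX$ \emph{resolves} $\sX$ if any $\va,\vb\in\sX$ with $\norm{\va-\vy}=\norm{\vb-\vy}$ for all $\vy\in\sQ$ are equal.
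\end{definition}

The points equidistant from two distinct points form a hyperplane.
Hence every subset of $\sX$ with nonempty interior resolves $\sX$.

\begin{theorem}\label{thm:main}
Let the agents follow \eqref{eq:scheme} under Assumption~\ref{as:net}.
Suppose that each $(\opT_{k,i})_{i\in\N}$ is quasi-Fej\'er along the iterates w.r.t.\ $\sQ_k$, and that $\sQ^\star:=\sX\cap\bigcap_{k\in\sA}\sQ_k$ is nonempty.

(i) \emph{(Convergence)}:
For each $\vy\in\sQ^\star$, the $N$ sequences $(\norm{\gP_{k,i}-\vy}^2)_{i\in\N}$ converge a.s.\ to one finite limit.
In particular, each $(\gP_{k,i})_{i\in\N}$ is a.s.\ bounded and has an accumulation point.

(ii) \emph{(Consensus on average)}:
For all $p,q\in\sA$,
\[
\sum_{i\in\N}\beta_i\norm{\gP_{p,i}-\gP_{q,i}}^2<\infty\quad\text{a.s.}
\]
Consequently, $\frac1n\sum_{i<n}\norm{\gP_{p,i}-\gP_{q,i}}^2=o(n^{\alpha-1})$ a.s.

(iii) \emph{(Common limit)}:
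Suppose also that $\sQ^\star$ resolves $\sX$, for example that $\sQ^\star$ has nonempty interior.
Then a.s.\ all sequences $(\gP_{k,i})_{i\in\N}$ converge to one point of $\sX$, and so
\begin{equation}\label{eq:consensus}
(\forall p,q\in\sA)\quad\lim_{i\to\infty}\norm{\gP_{p,i}-\gP_{q,i}}=0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\begin{remark}\label{rem:reading}
Our hypotheses make explicit three conventions that the proof in \cite{ACS} uses but its printed assumptions leave open.

(a) The moment bounds are uniform in time. This is used in \cite{ACS} to sum the noise variances.

(b) Inequality \eqref{eq:QF} holds at the iterates of \eqref{eq:scheme}. It is applied there in \cite{ACS}, although \cite[Definition~1]{ACS} mentions only the orbits $\vx_{i+1}=\opT_{k,i}(\vx_i)$.

(c) The moment conditions on $\mP_i$ and $\vn_i$ hold given the whole past. In \cite{ACS} they are stated unconditionally or given $\gP_i$, and then used along a filtration in the Robbins--Siegmund theorem.

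Appendix~\ref{app:reading} shows that parts (i) and (iii) become false if any one convention is replaced by the printed wording.
The proof in \cite{ACS} also takes $\sX$ to be compact, which Theorem~\ref{thm:main} does not require.
\end{remark}

\subsection{The exact condition for consensus}
Parts (i) and (iii) of Theorem~\ref{thm:main} contain the corresponding conclusions of \cite[Theorem~1]{ACS}.
Part (ii) of that theorem asserts \eqref{eq:consensus} for every nonempty $\sQ^\star$.
This fails for every target set not covered by Theorem~\ref{thm:main}(iii).

\begin{proposition}\label{prop:sharp}
Let $N\ge2$, and let $\sQ\subset\sX$ be a nonempty set that does not resolve $\sX$.
Take the noiseless network $\mA_i=\frac1N\one\one^T$, $\mP_i=\mA_i\otimes\mI_M$, $\vn_i=0$.
There are initial points in $\sX$ and isometries $\opT_{k,i}$ fixing every point of $\sQ$ for which
\[
\limsup_{i\to\infty}\norm{\gP_{1,i}-\gP_{2,i}}>0.
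\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\begin{remark}
With $\sQ_k=\sQ$, this system satisfies both our hypotheses and the printed hypotheses of \cite[Theorem~1]{ACS}.
The smallest instance has $N=2$, $\sX=[-1,1]$, $\sQ=\{0\}$, and $\opT_{k,i}(x)=\pm x$.
There is no conflict with \cite[Theorem~1(ii)]{ACYS}, which claims only that the lower limit of the disagreement is zero.
\end{remark}

\section{Conclusion}
Under Assumption~\ref{as:net} and the quasi-Fej\'er property along the iterates, the agents in \eqref{eq:scheme} come to agree on their distance to each common target point.
This follows from one averaging inequality, without first proving that the estimates agree.
When the target set resolves the constraint set, these distances determine a common limit.
Otherwise the agents still agree on average, but they may separate infinitely often.

\appendix
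We first prove two lemmas, one deterministic and one about noise.
For $i\le j$, define the stochastic matrices
\[
\mD_i:=(1-\beta_i)\mI_N+\beta_i\mA_i,\qquad \mF_{j,i}:=\mD_{j-1}\cdots\mD_i,
\]
with $\mF_{i,i}:=\mI_N$.
For a sequence $\vr=(\vr_t)_{t\in\N}$ in $\R^N$, put
\[
\opS_{i,j}(\vr):=\sum_{t=i}^{j-1}\mF_{j,t+1}\vr_t,\quad
\rho_n(\vr):=\sup_{n\le i\le j}\norm{\opS_{i,j}(\vr)}_\infty .
\]
Call $\vr$ \emph{negligible} if $\rho_n(\vr)\to0$.
Stochastic matrices do not increase $\norm{\cdot}_\infty$, so absolutely summable sequences are negligible.
The sum of two negligible sequences is negligible.

\begin{lemma}\label{lem:avg}
Let $\vu_i,\vg_i\ge0$ be vectors in $\R^N$ with
\begin{equation}\label{eq:avg}
(\forall i\in\N)\quad\vu_{i+1}+\vg_i\le\mD_i\vu_i+\vr_i .
\end{equation}
If $\vr$ is negligible, then $\vu_i\to c\one$ for some finite $c$, and $\sum_i\norm{\vg_i}_\infty<\infty$.
\end{lemma}
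\begin{proof}
Put $\eta:=\epsilon^{N-1}$. We claim that
\begin{equation}\label{eq:pos}
(\forall i,k,l)\quad\liminf_{j\to\infty}\,[\mF_{j,i}]_{kl}\ge\eta .
\end{equation}
By Assumption~\ref{as:net}(i)--(ii), multiplying a nonzero nonnegative vector by any $\mA_t$ keeps its support and adds at least one index, unless the support is already $\sA$.
So all entries of a product of $N-1$ such matrices are positive, and hence at least $\eta$.
Further stochastic factors on the left preserve this bound.
Now $\mF_{j,i}=\E[\mB_{j-1}\cdots\mB_i]$, where the auxiliary matrices $\mB_t$ are independent and equal $\mA_t$ with probability $\beta_t$ and $\mI_N$ otherwise.
Since $\sum_t\beta_t=\infty$, the first alternative occurs infinitely often a.s., by the Borel--Cantelli lemma.
The probability that it occurs at least $N-1$ times in $[i,j)$ thus tends to one, which gives \eqref{eq:pos}.

Iterating \eqref{eq:avg} gives, for $i\le j$,
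\begin{equation}\label{eq:iter}
\vu_j+\opS_{i,j}(\vg)\le\mF_{j,i}\vu_i+\opS_{i,j}(\vr).
\end{equation}
Let $c:=\limsup_j\max\vu_j$.
By \eqref{eq:pos}, as $j\to\infty$ each row of $\mF_{j,i}$ puts weight at least $\eta-o(1)$ on the smallest entry of $\vu_i$.
Therefore
\[
c\le(1-\eta)\max\vu_i+\eta\min\vu_i+\rho_i(\vr).
\]
Taking one large $i$ shows that $c<\infty$.
Letting $i\to\infty$ then gives $c\le(1-\eta)c+\eta\liminf_i\min\vu_i$.
Hence $\liminf_i\min\vu_i\ge c$, and $\vu_i\to c\one$.

Finally, fix $i$ with $\rho_i(\vr)<\infty$ and let $j\to\infty$ in \eqref{eq:iter}.
By \eqref{eq:pos} and Fatou's lemma, $\eta\sum_{t\ge i}\norm{\vg_t}_\infty\le\max\vu_i+\rho_i(\vr)$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\vm_t$ be $\sF_{t+1}$-measurable random vectors with $\E_t\norm{\vm_t}^2=O(\beta_t^2)$.
Then $\sum_t\norm{\vm_t}^2<\infty$ a.s.
If also $\vm_t\in\R^N$ and $\E_t\vm_t=0$, then $\vm$ is a.s.\ negligible.
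\end{lemma}
\begin{proof}
For $K\in\N$, replace $\vm_t$ by zero on the $\sF_t$-measurable event $\{\E_t\norm{\vm_t}^2>K\beta_t^2\}$.
This preserves the hypotheses, and a.s.\ some $K$ leaves the entire sequence unchanged.
We may therefore assume $\E\norm{\vm_t}^2\le K\beta_t^2$ with $K$ deterministic.
The first claim follows because $\sum_t\beta_t^2<\infty$.

For an integer interval $I=[i,j)$, let $R(I):=\norm{\opS_{i,j}(\vm)}_\infty$.
Since $\opS_{i,j}=\mF_{j,s}\opS_{i,s}+\opS_{s,j}$ for $i\le s\le j$, the function $R$ is subadditive over adjacent intervals.
The matrices $\mF_{j,t+1}$ are deterministic, so the terms of $\opS_{i,j}(\vm)$ are orthogonal in $L^2$, and
\[
\E R(I)^2\le NK\sum_{t\in I}\beta_t^2 .
\]
For $n\ge1$ and $\ell\in\N$, let $Z_{n,\ell}$ be the supremum of $R$ over the dyadic intervals $[a2^\ell,(a+1)2^\ell)\subset[n,\infty)$, $a\in\N$.
These intervals are disjoint and lie in $[s,\infty)$, where $s:=\max(n,2^\ell)$.
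Bounding the supremum of squares by their sum gives
\[
\E Z_{n,\ell}^2\le NK\sum_{t\ge s}\beta_t^2\le C^2s^{1-2\alpha},\quad C^2:=\frac{NK}{2\alpha-1}.
\]
Every finite integer interval is a disjoint union of dyadic intervals, at most two of each length.
Hence $\rho_n(\vm)\le2\sum_\ell Z_{n,\ell}$, and
\[
\E\rho_n(\vm)\le2C\sum_{\ell\ge0}\max(n,2^\ell)^{1/2-\alpha}.
\]
As $\alpha>1/2$, this tends to zero by dominated convergence.
Since $\rho_n(\vm)$ is nonincreasing in $n$, it tends to zero a.s.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}
\emph{The averaging inequality.}
Write \eqref{eq:mix} as $\gP_{k,i+1}=\vv_{k,i}+\ve_{k,i}$, where
\begin{align*}
\vv_{k,i}&:=\sum_{l\in\sA}[\mD_i]_{kl}\gL_{l,i}\in\sX,\\
\ve_i&:=\beta_i\big((\mP_i-\mA_i\otimes\mI_M)\gL_i+\vn_i\big).
\end{align*}
By Assumption~\ref{as:net}(iii)--(iv),
\begin{equation}\label{eq:e}
\E_i\ve_i=0,\qquad\E_i\norm{\ve_i}^2=O\big(\beta_i^2(1+\norm{\gL_i}^2)\big).
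\end{equation}
Fix $\vy\in\sQ^\star$, put $\varepsilon_i:=\max_k\varepsilon_{k,i}$, and define $\vu_i,\vg_i,\vm_i\in\R^N$ by
\begin{align*}
u_{k,i}&:=\norm{\gP_{k,i}-\vy}^2,\qquad m_{k,i}:=2(\vv_{k,i}-\vy)^T\ve_{k,i},\\
g_{k,i}&:=\sum_{l\in\sA}[\mD_i]_{kl}\norm{\gL_{l,i}-\vv_{k,i}}^2 .
\end{align*}
The projection does not increase the distance to $\vy\in\sX$, so \eqref{eq:QF} gives
\begin{equation}\label{eq:local}
\norm{\gL_{l,i}-\vy}^2\le u_{l,i}+\varepsilon_i .
\end{equation}
Expanding squares around the mean $\vv_{k,i}$, we get
\begin{align*}
\norm{\vv_{k,i}-\vy}^2+g_{k,i}&=\sum_{l\in\sA}[\mD_i]_{kl}\norm{\gL_{l,i}-\vy}^2\\
&\le[\mD_i\vu_i]_k+\varepsilon_i .
\end{align*}
Also $u_{k,i+1}=\norm{\vv_{k,i}-\vy}^2+m_{k,i}+\norm{\ve_{k,i}}^2$.
Thus \eqref{eq:avg} holds with
\[
\vr_i:=\vm_i+(\varepsilon_i+\norm{\ve_i}^2)\one .
\]

\emph{Part (i).}
The sequence $(\gL_i)$ is a.s.\ bounded.
This is immediate for compact $\sX$, and the general case is checked at the end of the proof.
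By \eqref{eq:e}, we have $\E_i\vm_i=0$, and both $\E_i\norm{\ve_i}^2$ and $\E_i\norm{\vm_i}^2$ are $O(\beta_i^2)$.
Lemma~\ref{lem:noise} shows that a.s.\ $\sum_i\norm{\ve_i}^2<\infty$ and $\vm$ is negligible.
So $\vr$ is negligible, and Lemma~\ref{lem:avg} gives $\vu_i\to c\one$, which is (i).

\emph{Part (ii).}
Lemma~\ref{lem:avg} also gives $\sum_iG_i<\infty$ a.s., where $G_i:=\norm{\vg_i}_\infty$.
If $[\mA_i]_{kl}>0$, in particular if $k=l$, then $[\mD_i]_{kl}\ge\epsilon\beta_i$, and so $\norm{\gL_{l,i}-\vv_{k,i}}^2\le G_i/(\epsilon\beta_i)$.
Hence $\norm{\vv_{l,i}-\vv_{k,i}}\le2\sqrt{G_i/(\epsilon\beta_i)}$ along every edge.
Joining $p$ to $q$ by fewer than $N$ edges and using $\beta_{i+1}\le\beta_i\le1$, we obtain
\[
\beta_{i+1}\norm{\gP_{p,i+1}-\gP_{q,i+1}}^2\le\frac{8N^2}{\epsilon}G_i+4\norm{\ve_i}^2 .
\]
The right side is a.s.\ summable.
The statement about averages follows from Kronecker's lemma.

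\emph{Part (iii).}
Almost surely, $\ve_i\to0$ and (i) holds for all $\vy$ in a fixed countable dense subset of $\sQ^\star$.
On this event, let $\va$ and $\vb$ be accumulation points of $(\gP_{p,i})$ and $(\gP_{q,i})$, where $p=q$ is allowed.
They lie in $\sX$, because $\vv_{k,i}\in\sX$ and $\sX$ is closed.
By (i), $\norm{\va-\vy}=\norm{\vb-\vy}$ on the dense subset, and by continuity on all of $\sQ^\star$.
Since $\sQ^\star$ resolves $\sX$, we have $\va=\vb$.
The $N$ bounded sequences therefore converge to one point of $\sX$.

\emph{Boundedness when $\sX$ is not compact.}
Let $U_i:=1+\max_{t\le i}\norm{\vu_t}_\infty$, which is nondecreasing and $\sF_i$-measurable.
By \eqref{eq:local}, both $\norm{\gL_i}^2$ and $\norm{\vv_{k,i}-\vy}^2$ are $O(U_i)$.
By \eqref{eq:e}, Lemma~\ref{lem:noise} then applies to $\ve_i/\sqrt{U_i}$ and to $\vm_i/U_i$.
Hence $\tilde\vr_i:=\vr_i/U_i$ is a.s.\ negligible.
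For $j>i$, summation by parts gives
\[
\opS_{i,j}(\vr)=U_i\opS_{i,j}(\tilde\vr)+\sum_{s=i+1}^{j-1}(U_s-U_{s-1})\opS_{s,j}(\tilde\vr),
\]
so $\norm{\opS_{i,j}(\vr)}_\infty\le\rho_i(\tilde\vr)U_{j-1}$.
On almost every sample path we can fix $i$ with $\rho_i(\tilde\vr)\le1/2$.
Inequality \eqref{eq:iter}, which uses only \eqref{eq:avg}, now yields $1+\norm{\vu_j}_\infty\le U_i+U_{j-1}/2$ for $j>i$.
By induction, $U_j\le2U_i$ for all $j\ge i$, and $(\gL_j)$ is bounded by \eqref{eq:local}.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:prop}
Choose distinct $\va,\vb\in\sX$ that are equidistant from each point of $\sQ$.
The reflection $\mathsf{R}$ in their bisecting hyperplane fixes $\sQ$ pointwise.
Identify the segment from $\va$ to $\vb$, which lies in $\sX$, affinely with $[-1,1]$, so that $\mathsf{R}$ acts as $x\mapsto-x$.
Choose an infinite set $\sT\subset\N$ with no two consecutive integers and with $\sum_{t\in\sT}\beta_t\le1/4$.
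Put $\opT_{1,t}=\opT_{1,t+1}=\mathsf{R}$ for $t\in\sT$, and let all other operators be the identity.
Start every agent at $1$.
The coordinates $x_{k,i}$ of the estimates stay in $[-1,1]$, and the averaging step at time $t$ moves each of them by at most $2\beta_t$.

Let $\mu_t:=1-2\sum_{s\in\sT,\,s<t}\beta_s\ge1/2$.
We show by induction over $t\in\sT$ that $x_{k,t}\ge\mu_t$ for all $k$.
This is clear for the first element of $\sT$.
If it holds at $t\in\sT$, then reflection and averaging give
\begin{equation}\label{eq:split}
x_{1,t+1}\le-\mu_{t+1},\qquad x_{k,t+1}\ge\mu_{t+1}\quad(k\ge2).
\end{equation}
After the second reflection, all coordinates are at least $\mu_{t+1}$.
Averaging preserves this bound until the next $t'\in\sT$, where $\mu_{t'}=\mu_{t+1}$.
This completes the induction.
By \eqref{eq:split}, $\norm{\gP_{1,t+1}-\gP_{2,t+1}}\ge\norm{\va-\vb}/2$ for every $t\in\sT$.\hfill$\square$

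\subsection{Examples for Remark \ref{rem:reading}}\label{app:reading}
In each example $N=1$, $\mP_i=\mI_M$, and $\sQ_1=\sX$ is compact with nonempty interior, so that $\gP_{i+1}=\gL_i+\beta_i\vn_i$.
Each satisfies the printed hypotheses of \cite[Theorem~1]{ACS}, departs only from the convention with the same letter, and violates conclusions (i) and (iii).

(a) Let $\sX=[-1,1]$, let $\opT_i$ be the identity, and let $n_i=\pm i/\beta_i$ with independent fair signs.
Each variance is finite, but $|\psi_{i+1}|\ge i-1$.

(b) Let $\sX=[1,2]$ and $n_i=0$.
Put $\opT_0\equiv0$ and $\opT_i(0)=0$.
For $i\ge1$ and $x\ne0$, let $\opT_i(x)$ be $1$ for even $i$ and $2$ for odd $i$.
Every orbit $x_{i+1}=\opT_i(x_i)$ is constant from time one on, and hence quasi-Fej\'er w.r.t.\ $\sX$.
Yet $\psi_i$ alternates between $1$ and $2$ for $i\ge1$.

(c) Let $\sX\subset\R^2$ be the disc about the origin of radius $\prod_{i\ge1}(1+\beta_i^2)^{1/2}$, let $\opT_i$ be the identity, and let $\gP_0=0$.
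Take $\vn_0$ uniform on the unit circle and one independent fair sign $\sigma$.
For $i\ge1$, put $\vn_i=\sigma\mathbf{J}\gP_i$, where $\mathbf{J}$ is the rotation by a right angle.
By rotation invariance, $\gP_i$ is independent of $\sigma$, so $\E[\vn_i\mid\gP_i]=0$.
For $i\ge1$, however, $\norm{\gP_i}\ge1$ and the angle of $\gP_i$ advances by $\sigma\arctan\beta_i$.
These increments tend to zero and have a divergent sum, so $\norm{\gP_i-\vy}$ has no limit for any $\vy\ne0$.

\end{document}
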